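# Restart-OPT: How Close Can a Hard-label Attack Get to the Global Minimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sign-OPT attack (Cheng et al., 2020) minimizes the distance $g(\theta)$ to the decision boundary by drawing random directions and then descending locally. We ask how far this recipe ends from the *global* minimum of $g$, and whether any other attack could end closer. We answer for convex decision regions with $K$ facets, where $K$ may far exceed the query budget. In every norm, random restarts with one gradient computation each match all adaptive attacks, including those given exact gradients, up to polynomial factors in the budget and in $K$. For norms that depend only on the magnitudes of the pixels, we characterize the best approximation ratio geometrically: it measures how well a few axis-parallel ellipsoids span the unit ball. For $\ell_p$ norms on $\mathbb R^d$, $d^2\le K\le e^d$ and a sufficient polynomial budget, the best ratio is, up to one factor of $\log d$, $d^{1/2-1/p}(\log K)^{1/p}$ for $p\ge2$ and $\min(d,\,d^{2/p-1}\log K)^{1-1/p}$ for $p\le 2$. With polynomially many facets, $\ell_1$ and $\ell_2$ are therefore easy, while every $p$ between them is hard.

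## 1 Introduction

A hard-label attack sees only the decisions of a model and looks for a small perturbation that changes one of them. Cheng et al. (2019) wrote this task as the minimization of $g(\theta)$, the distance to the boundary in direction $\theta$. Sign-OPT (Cheng et al., 2020) starts from the best of 100 random directions and follows an estimate of $\nabla g$. Its analysis concerns stationary points. Its experiments suggest more, since on CIFAR-10 and ImageNet it reaches the distortion of the white-box attack of Carlini & Wagner (2017).

Neither fact says how good the result is. Even for a multiclass linear classifier, $g$ can have one local minimum for each competing class. An attack might do much better by choosing where to look next from the parts of the boundary it has already seen. The answer might also depend on the norm.

We study this question for convex piecewise linear regions. As in Sign-OPT, the budget need not grow with the number of pieces, so the attacker may be unable to visit them all. Our contributions are as follows.

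- **Optimality in every norm.** We give an attack, Restart-OPT, that draws independent directions and computes one gradient at each. Any attack, even one with exact gradients, can be converted to this form with arbitrarily small loss in its ratio. The cost is a polynomial factor in queries and facets (Theorems 3.2 and 3.3).
- **A geometric formula.** For every norm invariant under sign changes, Gaussian directions with a short list of pixel weightings are nearly optimal (Theorem 3.4). The corresponding formula fails for general norms (Theorem 4.3).
- **Explicit rates.** We determine the best ratio up to logarithmic factors for all symmetric norms, and its dependence on $K$ for all $\ell_p$ norms (Theorems 4.1 and 4.2).

## 2 Related Work

**Hard-label attacks.** Sign-OPT, HopSkipJump (Chen et al., 2020) and GeoDA (Rahmati et al., 2020) estimate the normal of the boundary. Their analyses are local or assume a nearly flat boundary. Moving in the direction dual to the normal, as we do, goes back to DeepFool (Moosavi-Dezfooli et al., 2016). Scheinberg & Xiong (2026) estimate normals with nearly optimally many comparisons. Chistyakova & Pautov (2026) guarantee finding some adversarial example under assumptions on a surrogate model.

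**Global guarantees.** Lowd & Meek (2005) solve the case of one half-space. For arbitrary convex regions, Nelson et al. (2012) give an efficient $\ell_1$ attack and exponential lower bounds for near-optimal $\ell_p$ attacks with $p>1$. Brieden et al. (2001) approximate $\ell_p$ radii of convex bodies given by oracles, and show that the best Euclidean ratio has order $\sqrt{d/\log d}$. These results treat one facet or unrestrictedly many. We treat the range in between, in all norms.

**Techniques.** Our Euclidean upper bound is the random projection calculation from furthest neighbor search (Indyk, 2003). We compute gradients as Lee et al. (2018) do. The minimax step follows the pattern of the Maurey–Nikishin factorization theorems. The moment recursion in Theorem 3.4 resembles upper tail arguments for subgraph counts (Janson et al., 2004). The two norms in Theorem 4.1 parallel the classification of symmetric sequences in $L_p$ by Johnson et al. (1979).

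## 3 Proposed Method

Place the attacked example at the origin of $\mathbb R^d$, $d\ge4$. Perturbations are measured in a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual unit ball $B_*$. We write $|\cdot|_p$ for the $\ell_p$ norm, and $C,c$ for positive absolute constants. A query at any $z\in\mathbb R^d$ tells whether $z$ keeps the original label.

**Assumption 1.** The points that keep the label form a set $P=\{z:\langle a_i,z\rangle\le1,\ i=1,\dots,K\}$.

This covers multiclass linear and nearest-centroid classifiers, as well as sublevel sets of convex ReLU networks. Put $a_0=0$ and $h(z)=\max_{0\le i\le K}\langle a_i,z\rangle$. Call a maximizing $a_i$ an *active normal* at $z$. The objective of Sign-OPT and its minimum are
$$g(\theta)=\frac{\|\theta\|}{h(\theta)},\qquad g^*=\frac1{\max_i\|a_i\|_*}.$$

**Assumption 2.** The scale is roughly known: $1\le g^*\le 2d$.

This is a normalization. Every norm has a basis (an Auerbach basis) in which $|z|_\infty\le\|z\|\le|z|_1$. In that basis $g^*\le\min_j g(\pm e_j)\le dg^*$, so a doubling search along $2d$ rays fixes the scale.

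An attack has *ratio* $D$ if, on every such $P$, it returns $z\notin P$ with $\|z\|\le Dg^*$ with probability at least $2/3$. Let $A(K,N)$ be the infimum of the ratios of attacks with $N$ queries. Define $A^\nabla(K,N)$ in the same way for the stronger oracle that returns $h(z)$ and the first active normal. This oracle models attacks that use the margin and its gradient. Clearly $1\le A^\nabla\le A$. All proofs are in the appendix.

### 3.1 What one direction reveals

In the Euclidean norm, at a unit vector $\theta$ with $h(\theta)>0$ and active normal $a$,
$$\nabla g(\theta)=g(\theta)\,\theta-g(\theta)^2a. \tag{1}$$
Where several normals are active, we allow any of them in (1). Knowing $g$ and its gradient thus amounts to knowing the facet that the ray hits. A random ray may travel a distance of order $\sqrt d\,g^*$, but the hyperplane of that facet tends to pass much closer to the origin. This gives a global guarantee for Sign-OPT with its gradient estimate replaced by (1).

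**Proposition 3.1.** *In the Euclidean norm, start from the best of 100 independent uniform unit vectors. Fix $\lambda\in(0,1]$, repeat the step $\theta\leftarrow\theta-\lambda\nabla g(\theta)/g(\theta)$, and renormalize after each step. With probability at least $0.98$, $g(\theta)$ converges to a value at most $\sqrt{8\ln(10^4K)}\;g^*$.*

### 3.2 Restart-OPT attack

In other norms the directions must be drawn differently. The nearest facet should respond to a direction reasonably often, and no facet should respond much more strongly than its dual norm warrants.

**Definition.** A random vector $u$ is an *$(L,n,D)$-probe* if, whenever $\|a\|_*=1$,
$$\Pr[\langle a,u\rangle\ge1]\ge\frac1n,\qquad \Pr[\langle a,u\rangle>D]\le\frac1L .$$

> **Algorithm 1: Restart-OPT attack**
>
> **Input:** hard-label model, probe $u$, accuracy $\tau$, number of restarts $T$.
>
> For $t=1,\dots,T$:
> 1. Draw a fresh copy $u_t$ of $u$, and skip the round if $u_t=0$.
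> 2. Compute an estimate $s_t$ of the normal in direction $u_t$ (Lemma 1).
> 3. Choose $\theta_t$ maximizing $\langle s_t,\theta\rangle$ subject to $\|\theta\|=1$.
> 4. Locate $h(\theta_t)=1/g(\theta_t)$ within $\tau$ by binary search.
>
> Return the shortest adversarial point queried.

**Theorem 3.2.** *Let $u$ be an $(L,n,D)$-probe with $D\ge1$ and $L\ge2n(K+2d)$, and let $0<\epsilon\le1$. With $T=5n$ and $\tau=\epsilon/(32d^2D)$, Restart-OPT has ratio $(1+\epsilon)D$ and makes $O(nd\log(dD/\epsilon))$ queries.*

Conversely, every attack yields a probe.

**Theorem 3.3.** *For every norm, every $L\ge2$ and every $D>A^\nabla(CdL\ln L,\,N)$, there is an $(L,4N,D)$-probe.*

To combine the two, take $L=8N(K+2d)$ and $K'=CdL\ln L$. Suppose some attack with $N$ gradient queries has ratio below $D$ on $K'$ facets. Then Restart-OPT, with $20N$ restarts and labels only, has ratio $(1+\epsilon)D$ on $K$ facets. Its directions are drawn without looking at the classifier. The two facet counts satisfy $\ln K'=\ln K+O(\ln(dN\ln 2K))$. All later comparisons use the same $K$ on both sides.

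### 3.3 Gaussian directions with masks

Theorem 3.3 does not describe the probe. We can describe a nearly optimal one when the norm is *absolute*, meaning that it depends only on $|z_1|,\dots,|z_d|$. Weighted $\ell_p$ norms, overlapping group norms, and their sums and maxima are all absolute.

For $w\in\mathbb R_+^d$ put $|a|_w^2=\sum_jw_ja_j^2$. Call $w$ a *mask* if $|a|_w\le\|a\|_*$ for all $a$. Equivalently, the ellipsoid with semi-axes $\sqrt{w_j}\,e_j$ lies in the unit ball. Define
$$\Gamma(M)=\min_{\text{masks }w^1,\dots,w^M}\ \max_{a\ne0}\ \frac{\|a\|_*}{\max_m|a|_{w^m}} .$$
This is the least factor by which the convex hull of $M$ such ellipsoids must be dilated to contain the unit ball. A *masked Gaussian* direction is obtained by picking $m$ uniformly and drawing from $\mathcal N(0,\operatorname{diag}w^m)$.

**Theorem 3.4.** *Let the norm be absolute.*

*(a) If $d\le M\le K\le e^d$, then Restart-OPT with masked Gaussian directions has ratio $C\,\Gamma(M)\sqrt{\ln K}$ and makes $O(Md\log d)$ queries.*

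*(b) For all integers $r,N\ge1$ and $K\ge d^{r+3}$,*
$$A^\nabla(K,N)\ \ge\ \frac{\Gamma(d^{r+3})}{11\sqrt r\,N^{1/(2r)}} .$$

Fix a polynomial budget $N$ and $\delta>0$, and take $r$ to be a large constant. For $d^{r+3}\le K\le e^d$, polynomially many masked restarts then come within a factor $O(d^\delta\sqrt{\ln K})$ of every attack with $N$ queries. With $r=\lceil\ln N\rceil$, the factor drops to $O(\sqrt{\ln N\ln K})$ and the number of restarts becomes $d^{O(\log N)}$.

## 4 Results for Specific Norms

### 4.1 Symmetric norms

An absolute norm is *symmetric* if it is also invariant under permutations. Normalize it so that $\|e_1\|=1$, and put
$$\beta=\min_{|a|_2=1}\|a\|_*,\qquad \Delta=\max_{a\ne0}\frac{\|a\|_*}{\max(|a|_\infty,\ \beta|a|_2)} .$$

**Theorem 4.1.** *For every symmetric norm, $5d^2\le K\le e^d$ and $N\ge Cd^2\ln d$,*
$$\frac{\Delta}{\ln(11N)}\le A^\nabla(K,N)\le A(K,N)\le C\Delta\sqrt{\ln K}.$$

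The upper bound uses only single-pixel directions and isotropic Gaussian directions. The lower bound remains strong when the budget is much larger than $K$.

### 4.2 The $\ell_p$ norms

Put $k=\ln K$ and
$$\Phi_p=\begin{cases}\min(d,\ k\,d^{2/p-1})^{1-1/p},&1\le p\le2,\\ d^{1/2-1/p}\,k^{1/p},&2\le p\le\infty.\end{cases}$$

**Theorem 4.2.** *In the $\ell_p$ norm, for $d^2\le K\le e^d$ and $N\ge Cd^2\ln d$,*
$$\frac{c_p\,\Phi_p}{\ln N}\le A^\nabla(K,N)\le A(K,N)\le C\,\Phi_p,$$
*where $c_p>0$ depends only on $p$. For $p=2$, if $\ln d=o(\ln N)$, $\ln N=o(\ln K)$ and $\ln K=o(d)$, then both quantities equal $(1+o(1))\sqrt{\ln K/\ln N}$.*

| | $\ell_1$ | $\ell_{4/3}$ | $\ell_2$ | $\ell_4$ | $\ell_\infty$ |
|---|---|---|---|---|---|
| $d^2\le K\le d^{O(1)}$ | $1$ | $d^{1/8}$ | $1$ | $d^{1/4}$ | $d^{1/2}$ |
| $K=e^d$ | $1$ | $d^{1/4}$ | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ |

*Table 1: Best ratio with a polynomial budget, up to logarithmic factors in $d$.*

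The second row agrees with the classical picture for arbitrary convex bodies and is monotone in $p$. The first row is not monotone. For every fixed $p\notin\{1,2\}$, a constant ratio on $d^2$ facets requires $\exp(d^{\Omega(1)})$ queries, even with gradients.

### 4.3 The limits of ellipsoids

Define $\Gamma'(M)$ like $\Gamma(M)$, but allow any positive semidefinite form with $a^\top\Sigma a\le\|a\|_*^2$ in place of $|a|_w^2$. For absolute norms, Theorem 3.4(b) gives $A(K,d^2)\ge c\,\Gamma'(K)/\sqrt{\ln d}$ once $K\ge d^{\lceil\ln d\rceil+3}$. For general norms this fails by more than any power of $\ln K$.

**Theorem 4.3.** *For every $B$ there are arbitrarily large $d$, a norm on $\mathbb R^d$, and $K$ with $\ln K=2^{\Theta(\sqrt{\ln d})}$ such that $A(K,d^2)\le\Gamma'(K)/(\ln K)^B$.*

The attack is again Restart-OPT, now with random rank-one tensors as directions.

## 5 Conclusion

On convex regions with many facets, the norm and the distribution of starting directions decide how close an attack can get to the global minimum. Exact gradients and adaptive exploration save only polynomial factors in queries and facets.

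Our results are worst-case query bounds. They assume convexity and unconstrained queries, and we report no experiments. The probes are explicit for $\ell_p$ norms, but we do not show how to compute them efficiently in general. We also leave open whether polynomially many ellipsoids describe the best ratio within $d^\delta$ for every norm.

## A Appendix

### A.1 Notation and lemmas

Write $V^\circ=\{z:\langle v,z\rangle\le1\text{ for all }v\in V\}$. The symbol $\odot$ denotes the coordinatewise product, $G$ a standard Gaussian vector, and $\xi$ a uniform sign vector. We use two published results besides standard tail bounds.

**Net theorem** (Haussler & Welzl, 1987; Blumer et al., 1989). For a probability measure on $S\subset\mathbb R^d$ and $L\ge2$, some $O(dL\ln L)$ points of $S$ meet every open half-space of mass at least $1/L$.

**Hypercontractivity** (Bonami, 1970). If $f$ is a homogeneous multilinear polynomial of degree $\ell$ in uniform signs and $1<s\le t$, then $\|f\|_{L_t}\le(\frac{t-1}{s-1})^{\ell/2}\|f\|_{L_s}$.

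**Lemma 1.** *Let $\|\theta\|=1$ and $0<\tau\le1$. With $O(d\log(d/\tau))$ label queries one can compute $s$ such that, with probability at least $1/2$, some $a\in\{a_0,\dots,a_K\}$ satisfies $\|s-a\|_*\le\tau$ and $\langle a,\theta\rangle\ge h(\theta)-\tau$.*

**Proof of Lemma 1.** Work in an Auerbach basis, so that $\|a\|_*\le|a|_1$. By Assumption 2, the convex function $h$ is 1-Lipschitz. A query at $z/t$ decides whether $h(z)>t$. Hence for $\|z\|\le2$, binary search finds $h(z)$ within $\kappa$ in $O(\log(1/\kappa))$ queries.

Put $\eta=\tau/(2d)$ and $\sigma=\tau\eta/(4d)$. Draw $z$ uniformly from $\theta+[-\eta,\eta]^d$, and let $a$ be active at $z$. Since $\|z-\theta\|\le\tau/2$, we have $\langle a,\theta\rangle\ge h(\theta)-\tau$.

Let $F_j(z)=(h(z+\sigma e_j)-h(z))/\sigma\in[-1,1]$. By convexity,
$$F_j(z-\sigma e_j)\le \langle a,e_j\rangle\le F_j(z).$$
When $F_j(z)-F_j(z-\sigma e_j)$ is integrated over $z_j$, only two intervals of length $\sigma$ survive. Its mean is therefore at most $\sigma/\eta$. By Markov's inequality, $|F(z)-a|_1\le\tau/2$ with probability at least $1/2$. Computing $d+1$ values of $h$ within $\sigma\tau/(4d)$ gives $s$ with $|s-F(z)|_1\le\tau/2$. ∎

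All our lower bounds hide one near facet behind many farther ones.

**Lemma 2.** *Let $V\subset B_*$ with $|V|<K$. Let $b$ be a random vector with $\|b\|_*=D$ such that $\Pr[\langle b,z\rangle>1]\le1/(4N)$ for every $z\in V^\circ$. Then $A^\nabla(K,N)\ge D$.*

**Proof of Lemma 2.** We may assume $D>1$. Consider the region with normals $V$ followed by $b$. It has $g^*=1/D$, so one fixed rescaling gives Assumption 2.

Let $h_0$ be the function $h$ for $V$ alone. If $t>h_0(z)$, then $z/t\in V^\circ$. Letting $t\downarrow h_0(z)$ gives $\Pr[\langle b,z\rangle>h_0(z)]\le1/(4N)$ for every $z$.

Fix the randomness of the attack and run it against $V$ alone. With probability at least $1-(N+1)/(4N)\ge1/2$ over $b$, its queries and its output all satisfy $\langle b,z\rangle\le h_0(z)$. In that case the true run is identical. If the output $z$ is adversarial, then $\|z\|\ge h_0(z)>1=Dg^*$. By averaging, the attack fails with probability at least $1/2$ for some fixed $b$. ∎

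**Lemma 3.** *Let the norm be absolute and $v\in B_*$. There is $V\subset B_*$ with $|V|\le4d$ such that $\sum_jv_j^2z_j^2\le1$ on $V^\circ$.*

**Proof of Lemma 3.** Take $d$ columns of a Hadamard matrix of order at most $2d$. Let $V$ consist of the vectors $\pm\zeta\odot v$, where $\zeta$ runs over the rows. The average of $\langle\zeta\odot v,z\rangle^2$ is $\sum_jv_j^2z_j^2$. ∎

**Lemma 4.** *Let the norm be symmetric with $\|e_1\|=1$. Suppose that $V\subset B_*$, $|V|+2d<K$, and $|z|_2\le\rho$ on $V^\circ$. If $|a|_\infty\le1$ and $\rho|a|_2\le\sqrt d$, then $A^\nabla(K,N)\ge\|a\|_*/\ln(11N)$.*

**Proof of Lemma 4.** Add the vectors $\pm e_j$ to $V$, so that $|z|_\infty\le1$ on $V^\circ$. Let $b_j=\xi_ja_{\pi(j)}$, where $\pi$ is a uniform permutation of the coordinates of $a$. Maclaurin's inequality gives $\mathbb E\prod_{j\in J}b_j^2\le(|a|_2^2/d)^{|J|}$ for every set $J$. Since $\cosh t\le1+t^2$ on $[-1,1]$, every $z\in V^\circ$ satisfies
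$$\mathbb Ee^{\langle b,z\rangle}\le\mathbb E\prod_j(1+z_j^2b_j^2)\le\prod_j\Big(1+\frac{z_j^2|a|_2^2}{d}\Big)\le e .$$
Thus $\Pr[\langle b,z\rangle>\ln(11N)]\le1/(4N)$. Apply Lemma 2 to $b/\ln(11N)$. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 3.1.** Let $a^*$ be a longest normal and $R=|a^*|_2$. By the Paley–Zygmund inequality, a uniform unit vector $\omega$ has $\langle a^*,\omega\rangle\ge R/(2\sqrt d)$ with probability at least $3/32$. Also $\Pr[\langle a_i,\omega\rangle>t|a_i|_2]\le e^{-dt^2/2}$. So with probability at least $0.98$, the best start has $h\ge R/(2\sqrt d)$, and all 100 directions satisfy
$$\langle a_i,\omega\rangle\le|a_i|_2\sqrt{2\ln(10^4K)/d}\quad\text{for all }i.$$
Every normal active at the start then has length at least $R/\sqrt{8\ln(10^4K)}$.

By (1), a step with normal $a$ moves to a positive multiple $\theta'$ of $(1-\lambda)\theta+\lambda g(\theta)a$. Let $a'$ be active at $\theta'$. Then $\langle a'-a,\theta'\rangle\ge0\ge\langle a'-a,\theta\rangle$, so $\langle a'-a,a\rangle\ge0$. It follows that $|a'|_2^2\ge|a|_2^2+|a'-a|_2^2$. The normal thus gets longer at each change and is eventually constant. From then on, each step multiplies the tangent of the acute angle between $\theta$ and $a$ by at most $1-\lambda$. Hence $g(\theta)\to1/|a|_2$. ∎

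**Proof of Theorem 3.2.** Use an Auerbach basis. Let $a^*$ attain $R=\max_i\|a_i\|_*\ge1/(2d)$. With probability at least $1/n-(K+2d)/L\ge1/(2n)$,
$$\langle a^*,u\rangle\ge R,\qquad \langle a_i,u\rangle\le D\|a_i\|_*\ \text{ for all }i,\qquad |u|_\infty\le D .$$
In particular $\|u\|\le dD$. If Lemma 1 also succeeds at $u/\|u\|$, its normal $a$ satisfies
$$D\|a\|_*\ge\langle a,u\rangle\ge h(u)-\tau\|u\|\ge R-\tau dD .$$
Step 3 gives $h(\theta_t)\ge\langle a,\theta_t\rangle\ge\|a\|_*-2\tau$. Step 4 therefore finds an adversarial point $\theta_t/y$ with
$$y\ \ge\ R/D-(d+3)\tau\ \ge\ (1-\epsilon/4)R/D .$$
Its norm is at most $(1+\epsilon)Dg^*$. Each restart succeeds with probability at least $1/(4n)$, so all $5n$ fail with probability at most $e^{-5/4}<1/3$. Lemma 1 gives the query count. ∎

**Proof of Theorem 3.3.** Choose $D_0$ with $A^\nabla(CdL\ln L,N)<D_0<D$. Use an Auerbach basis, and let $S$ be a finite $\kappa$-net of the dual unit sphere. For $a\in S$ and $z\in[-1,1]^d$ define
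$$F_a(z)=\mathbf 1[D_0\langle a,z\rangle>1]-\frac1{4N},\qquad H_a(z)=\frac1L-\mathbf 1[\langle a,z\rangle>1].$$

We claim that every convex combination of these functions is nonnegative somewhere. Write it as $\alpha\,\mathbb E_\mu F_a+(1-\alpha)\,\mathbb E_\nu H_a$, with probability measures $\mu,\nu$ on $S$. Let $V$ consist of the points given by the net theorem for $\nu$, together with the $2d$ signed coordinate functionals. Then $V\subset B_*$ and $|V|<CdL\ln L$. Every $z\in V^\circ$ lies in the cube and has $\mathbb E_\nu H_a(z)\ge0$.

By the choice of $D_0$, the hypothesis of Lemma 2 must fail for $b=D_0a$ with $a\sim\mu$. So some $z\in V^\circ$ also has $\mathbb E_\mu F_a(z)>0$. This proves the claim.

The functions take only finitely many joint values. The minimax theorem therefore gives a random $z$ in the cube with $\mathbb EF_a(z)\ge0$ and $\mathbb EH_a(z)\ge0$ for all $a\in S$. Since $\|z\|\le d$, passing from $S$ to an arbitrary unit functional changes $\langle a,z\rangle$ by at most $\kappa d$. Hence $u=D_0z/(1-\kappa dD_0)$ is an $(L,4N,D')$-probe with
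$$D'=\frac{D_0(1+\kappa d)}{1-\kappa dD_0}.$$
For small $\kappa$ we have $D'\le D$. ∎

**Proof of Theorem 3.4.** Rescale the coordinates so that $\|e_j\|=1$. Then $|a|_\infty\le\|a\|_*\le|a|_1$. Each $e_j$ is a mask, all masks lie in $[0,1]^d$, and $\Gamma(M)\le d$ for $M\ge d$.

(a) Let $u$ be $\Gamma(M)$ times a masked Gaussian for optimal masks, and let $\|a\|_*=1$. Given the mask, $\langle a,u\rangle$ is a centered Gaussian. Its standard deviation is at most $\Gamma(M)$ for every mask and at least 1 for some mask. So $u$ is an $(L,7M,\Gamma(M)\sqrt{2\ln L})$-probe. Apply Theorem 3.2 with $L=14M(K+2d)$ and $\epsilon=1$.

(b) Put $M=d^{r+3}$, $\eta=d^{-r-1}$ and $D=\Gamma(M)/3$. We may assume $D>1$.

*Step 1: a distribution that every mask misses.* Let $S$ be a $1/(2D)$-net of the dual unit sphere with $|S|\le(1+4D)^d\le(3d)^d$. Say that a mask $w$ covers $b\in DS$ if $|b|_w>1$. Start with the masks $e_1,\dots,e_d$. While some mask covers more than an $\eta$ fraction of the uncovered points, add it.

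This uses at most $d+\lceil\eta^{-1}d\ln(3d)\rceil\le M$ masks. If they covered all of $DS$, every unit $a$ would have $|a|_w\ge1/(2D)$ for one of them. That would give $\Gamma(M)\le2D$, which is false. Let $b$ be uniform on the points left uncovered. Then
$$\|b\|_*=D,\qquad |b|_\infty\le1,\qquad \Pr[|b|_w>1]\le\eta\ \text{ for every mask }w. \tag{2}$$

*Step 2: tilted second moments.* Let $X=b\odot b\in[0,1]^d$. For a tuple $J=(j_1,\dots,j_t)$ with $0\le t<r$, put $X_J=X_{j_1}\cdots X_{j_t}$ and $m_J=\mathbb EX_J$. Call $J$ *heavy* if $m_J\ge d\eta$, and in that case put $\sigma^J=\mathbb E[X_JX]/m_J$. For every mask $w$ we have $\langle w,X\rangle\le d$, so (2) gives
$$\langle w,\sigma^J\rangle\le1+d\eta/m_J\le2 . \tag{3}$$

*Step 3: the far facets.* Let $\mathcal C=\operatorname{conv}\{v\odot v:v\in B_*\}$. This compact convex set contains each $e_j$. Because the norm is absolute, it is also closed under decreasing coordinates within $\mathbb R_+^d$.

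Suppose $\sigma^J/2\notin\mathcal C$, and take a separating functional $w$. Replacing $w$ by its positive part preserves the separation. After scaling it so that its maximum on $\mathcal C$ is 1, we obtain a mask that violates (3). Hence $\sigma^J/2\in\mathcal C$.

By Carathéodory's theorem, $\sigma^J/2$ is a convex combination of $d+1$ vectors $v\odot v$ with $v\in B_*$. Apply Lemma 3 to each of these $v$, for each heavy $J$. Let $V$ contain all the resulting vectors and all $\pm e_j$. There are at most $2d^{r-1}$ tuples, so $|V|\le8d^r(d+1)+2d<d^{r+3}$. Every $z\in V^\circ$ satisfies
$$|z|_\infty\le1,\qquad\langle\sigma^J,z\odot z\rangle\le2\ \text{ for every heavy }J. \tag{4}$$

*Step 4: moments.* Fix $z\in V^\circ$. Put $Z=\sum_jz_j^2X_j\le d$ and $z_J=z_{j_1}\cdots z_{j_t}$. If $J$ is heavy, (4) gives $\mathbb E[X_JZ]\le2m_J$. Otherwise $\mathbb E[X_JZ]\le d^2\eta$. For $t<r$ it follows that
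$$\mathbb EZ^{t+1}=\sum_{|J|=t}z_J^2\,\mathbb E[X_JZ]\le2\,\mathbb EZ^t+d^{t+2}\eta\le2\,\mathbb EZ^t+1 .$$
Hence $\mathbb EZ^r\le3^r$. With independent signs $\xi$, Khintchine's inequality gives
$$\mathbb E\langle\xi\odot b,z\rangle^{2r}\le(2r-1)!!\;\mathbb EZ^r\le(3r)^r .$$
So $\langle\xi\odot b,z\rangle$ exceeds $y=\sqrt{3r}\,(4N)^{1/(2r)}$ with probability at most $1/(4N)$. Lemma 2, applied to $\xi\odot b/y$, gives
$$A^\nabla(K,N)\ge \frac Dy\ge\frac{\Gamma(M)}{11\sqrt r\,N^{1/(2r)}}. \qquad ∎$$

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** The masks $e_1,\dots,e_d$ and $(\beta^2,\dots,\beta^2)$ show that $\Gamma(d+1)\le\Delta$. Theorem 3.4(a) gives the upper bound.

For the lower bound, choose $v\in B_*$ with $|v|_2=1/\beta$ and apply Lemma 3 to its $d$ cyclic shifts. This gives a set $V$ of at most $4d^2$ vectors. Averaging over the shifts shows that $|z|_2\le\beta\sqrt d$ on $V^\circ$. Apply Lemma 4 to a vector $a$ with $\max(|a|_\infty,\beta|a|_2)=1$ and $\|a\|_*=\Delta$. ∎

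**Proof of Theorem 4.2.** Let $1/p+1/q=1$. For the upper bounds, put $L=8d(K+2d)$ and $\ell=\lceil\ln L\rceil=O(k)$. By Theorem 3.2, it suffices to give an $(L,4d,O(\Phi_p))$-probe. Let $|a|_q=1$.

*Upper bound, $p\ge2$.* Take $u=2d^{1/2-1/p}\xi$. We have $|a|_2\ge d^{1/p-1/2}$, so Paley–Zygmund gives $\Pr[\langle a,u\rangle\ge1]\ge3/32$.

The $\ell$ largest coordinates of $a$ have $\ell_1$ norm at most $\ell^{1/p}$. The others have size at most $\ell^{-1/q}$, so their Euclidean norm is at most $\ell^{1/2-1/q}$. By Hoeffding's inequality, $\langle a,\xi\rangle\le(1+\sqrt2)\ell^{1/p}$ except with probability $e^{-\ell}$.

*Upper bound, $p\le2$.* Put $s=\min(d,\ell d^{1-2/q})$ and $D=s^{1/q}$. With probability $1/2$ let $u$ be uniform on $\{\pm De_j\}$, and otherwise let $u=DG/\sqrt{\ell d^{1-2/q}}$. Since $|a|_2^2\le d^{1-2/q}$, we have $\Pr[\langle a,u\rangle>\sqrt2D]\le e^{-\ell}$.

If $|a|_\infty\ge1/D$, then $\Pr[\langle a,u\rangle\ge1]\ge1/(4d)$. This case always occurs when $s=d$. In the remaining case $s=\ell d^{1-2/q}$ and $1\le D^{2-q}|a|_2^2$, so $|a|_2^2\ge s/D^2$. The Gaussian part of $\langle a,u\rangle$ then has variance at least 1, and $\Pr[\langle a,u\rangle\ge1]\ge1/14$.

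For the lower bounds we may assume that $d$ is large and $p>1$, since $A^\nabla\ge1$.

*Lower bound, $p\ge2$.* Split the coordinates into at most $2d/m$ blocks of size at most $m=\lfloor k/4\rfloor$. Let $V$ be the union of $1/2$-nets of the $\ell_q$ unit spheres of the blocks. Then $|V|+2d\le d\,5^m+2d<K$. On $V^\circ$, each block has $\ell_p$ norm at most 2, so $|z|_2\le\rho=\sqrt{8d}\,m^{-1/p}$. Apply Lemma 4 to $a=(1,\dots,1)/\rho$, which has $|a|_q\ge c\,\Phi_p$.

*Lower bound, $1<p\le2$.* Fix $\gamma\in(0,1)$. Put $t=\gamma\sqrt{2k}$ and $H=\mathbb E|G|_q+\sqrt{2k}$. Gaussian concentration gives $\Pr[|G|_q>H]\le1/K$. For a Euclidean unit vector $\omega$, the half-space $\{x:\langle x,\omega\rangle>t\}$ has Gaussian mass $K^{-\gamma^2-o(1)}$. The same holds after conditioning on $|G|_q\le H$. Applying the net theorem and dividing by $H$ gives $V\subset B_*$ with
$$|V|\le dK^{\gamma^2+o(1)},\qquad |z|_2\le \rho=H/t\ \text{ on }V^\circ. \tag{5}$$

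Take $\gamma=1/2$. Then $|V|+2d<K$. Since $\mathbb E|G|_q\le\sqrt q\,d^{1/q}$, we have $\rho\le\sqrt{2q/k}\;d^{1/q}+2$. Let $a$ have $\lceil\min(d,kd^{1-2/q})\rceil$ coordinates equal to $1/(2\sqrt q+2)$ and the rest zero. Then $\rho|a|_2\le\sqrt d$ and $|a|_q\ge c_p\Phi_p$, so Lemma 4 applies.

*The Euclidean constant.* Let $n=\lfloor N/d^2\rfloor$ and define $y$ by $\Pr[G_1\ge y]=1/n$, so that $y\sim\sqrt{2\ln N}$. For $L=2n(K+2d)$, the vector $G/y$ is an $(L,n,\sqrt{2\ln L}/y)$-probe, and $\ln L\sim k$. Theorem 3.2 with $\epsilon=1/d$ gives the upper bound.

Conversely, for any fixed $\gamma<1$, (5) gives $|V|<K$ and $\rho\sim\sqrt{d/(2k)}/\gamma$. Let $b$ be uniform on the sphere of radius $D=\rho^{-1}\sqrt{d/(2\ln 4N)}$. On $V^\circ$ we have $\Pr[\langle b,z\rangle>1]\le e^{-d/(2D^2\rho^2)}=1/(4N)$. Lemma 2 gives $A^\nabla\ge D\sim\gamma\sqrt{k/\ln N}$. Now let $\gamma\to1$. ∎

**Proof of Theorem 4.3.** For a large integer $\ell$, put $r=2^\ell$, $m=2^{5\ell}$, $d=m^\ell$ and $K=\lfloor e^{r/2}\rfloor$. Let $u=\xi_1\otimes\cdots\otimes\xi_\ell$, where the $\xi_i\in\{\pm1\}^m$ are independent and uniform. Write $f_a=\langle a,u\rangle$, and define the norm through its dual:
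$$\|a\|_*=\|f_a\|_{L_r}.$$

*The attack.* Fix an integer $s\ge2$, and let $\|a\|_*=1$. Hypercontractivity gives $\|f_a\|_{L_s}\ge(2r/s)^{-\ell/2}$ and $\|f_a\|_{L_{2s}}\le3^{\ell/2}\|f_a\|_{L_s}$. Paley–Zygmund applied to $|f_a|^s$, together with symmetry, gives
$$\Pr\big[f_a\ge\tfrac12\|f_a\|_{L_s}\big]\ge3^{-\ell s}/8 .$$
Markov's inequality gives $\Pr[f_a>e]\le e^{-r}$. So a multiple of $u$ is an $(e^r,\ 8\cdot3^{\ell s},\ 2e(2r/s)^{\ell/2})$-probe. For large $\ell$, Theorem 3.2 with $\epsilon=1$ yields
$$A(K,d^2)\le11\,(2r/s)^{\ell/2}. \tag{6}$$

*One ellipsoid.* Let $\Sigma\succeq0$ satisfy $a^\top\Sigma a\le\|a\|_*^2$ for all $a$. For $I\subset\{1,\dots,\ell\}$, let $\Sigma_I$ be the normalized partial trace over the factors outside $I$. That is,
$$v^\top\Sigma_Iv=\mathbb E\,(v\otimes W)^\top\Sigma\,(v\otimes W),$$
where $W$ is an isotropic Gaussian on those factors with $\mathbb E|W|_2^2=1$. The $L_r$ norm of a product of independent variables factorizes. By hypercontractivity, the square of the first factor is at most $r^{|I|}|v|_2^2$. By Jensen's inequality, the mean square of the second is at most $\|G_1\|_{L_r}^2\le r$. Thus $\Sigma_I$ has operator norm at most $r^{|I|+1}$ and Frobenius norm at most $m^{|I|/2}r^{|I|+1}$.

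Let $b=u/\sqrt d$ and $O_i=\xi_i\xi_i^\top-\mathrm{Id}$. Then
$$b^\top\Sigma b=\sum_Im^{-|I|}\Big\langle\Sigma_I,\bigotimes_{i\in I}O_i\Big\rangle .$$
The term indexed by $I$ is homogeneous and multilinear of degree $2|I|$. Each of its monomials comes from $2^{|I|}$ entries of $\Sigma_I$, so its $L_2$ norm is at most $r\,(r\sqrt{2/m})^{|I|}$. By hypercontractivity, for large $\ell$,
$$\|b^\top\Sigma b\|_{L_r}\le r\big(1+r^2\sqrt{2/m}\big)^\ell\le2r .$$
Hence $\Pr[b^\top\Sigma b>6r]\le e^{-r}$.

*Many ellipsoids.* Given $K<e^r$ such forms, some value of $b$ makes all of them at most $6r$. Every value of $b$ has $\|b\|_*=\|Y\|_{L_r}^\ell$, where $Y$ is a sum of $m$ uniform signs divided by $\sqrt m$. Counting pairings with distinct indices gives $\mathbb EY^r\ge(r-1)!!\,2^{-r/2}\ge(r/6)^{r/2}$. Therefore
$$\Gamma'(K)\ge(r/6)^{\ell/2}/\sqrt{6r}.$$
Together with (6), this gives $\Gamma'(K)/A(K,d^2)\ge(s/12)^{\ell/2}/(11\sqrt{6r})$. Since $r=2^\ell$, the right side exceeds $r^B\ge(\ln K)^B$ when $s$ is a large enough constant and $\ell$ is large. ∎
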